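# Exact Nash Equilibria of Infinite-Dimensional LQ Games with Common Noise: A Folk Theorem for Arbitrary Finite Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact closed-loop equilibria of the $N$-player linear-quadratic (LQ) games in Hilbert spaces formulated by Liu and Firoozi, in which the idiosyncratic and common noises may depend on the states. Strategies have linear growth and depend on the past of the states and of the common noise. We assume a nontrivial interaction through the costs, and that the range of the control operator $B$ is at no state contained in the Cameron–Martin space of the idiosyncratic noise. The second assumption holds for every noise in the model if $B$ is not Hilbert–Schmidt. For every $N\ge2$ and every finite horizon, with no monotonicity or smallness condition, we construct subgame-perfect equilibria whose states are arbitrarily close to those produced by any prescribed Lipschitz feedback. Hence every controlled mean flow is a limit of exact equilibria. For additive noise and a solvable mean field Riccati equation, the range condition is sharp. If the inclusion holds, the equilibrium is unique for large $N$ and converges to the mean field equilibrium. If it fails and the mean field equilibrium is not socially optimal, large games have exact equilibria that are strictly better for every agent.

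## 1. Introduction

A mean field game (MFG) replaces a large population by a continuum in which nobody reacts to a single agent [18, 22]. Two kinds of theorem support this replacement. The first turns a mean field equilibrium into an approximate equilibrium of the $N$-player game. The second shows that the true equilibria of that game are close to mean field equilibria. Only the second makes the MFG a prediction about the finite game.

In finite dimension, theorems of the second kind were obtained from the master equation in [7]. Lacker [20], Lacker and Le Flem [21] and Djete [10] proved them for path-dependent strategies, with compact control sets and nondegenerate idiosyncratic noise. Markov equilibria of LQ games are treated in [19, 27]. The observation that noise removes the multiplicity of equilibria caused by memory goes back to Başar [3]. Folk theorems, which assert that a large set of outcomes is sustainable, are known for differential games without noise [30] and with observed controls [6]. The closest result to ours is due to Cardaliaguet and Rainer [8], who obtain many mean field limits despite nondegenerate noise, for approximate equilibria of an ergodic game.

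LQ MFGs in Hilbert spaces were introduced in [12, 24]. Later work covers LQ master equations with common noise [15], nonlinear games [29] and Volterra dynamics [13]. Our starting point is the paper of Liu and Firoozi [25], which allows state-dependent idiosyncratic and common noise. They construct $\epsilon$-Nash equilibria for small horizons. For arbitrary horizons they require additive common noise and assumptions on a Riccati equation, which they verify under positivity conditions. These are theorems of the first kind. We ask what the exact equilibria of their $N$-player game look like, and obtain the following answers.

(i) *A folk theorem for exact equilibria.* Assume the interaction condition A4.1 and the range condition A4.2. For all $N\ge2$ and $T<\infty$, the outcome of any Lipschitz feedback can be approximated by subgame-perfect equilibria (Theorem 5.2). For a given accuracy, their costs and growth constants are bounded uniformly in $N$. All four multiplicative noise terms of [25] are allowed. Condition A4.2 is automatic when $B$ is not Hilbert–Schmidt, for instance when $B=I$ in infinite dimension.

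(ii) *Sharpness.* Suppose that the noise is additive, A4.1 holds and the mean field Riccati equation is solvable. For large $N$, the equilibrium is unique if and only if $B$ maps into the Cameron–Martin space of the idiosyncratic noise. The same inclusion decides whether all equilibria converge to the mean field equilibrium (Corollary 5.6).

(iii) *Collusion.* In the setting of (ii), suppose that the inclusion fails and the mean field equilibrium is not socially optimal. Then some exact equilibria lower every agent's cost by an amount that does not vanish as $N\to\infty$ (Theorem 5.7).

Trigger strategies do not give these results. With an injective noise covariance, a dense set of deviations may be undetectable. Moreover, every threat must be credible up to the terminal time. We show instead that the agents can impose arbitrary positive fines on themselves during an arbitrarily short final period (Theorem 4.4). An agent pays by wasting effort in a direction where the noise is very weak. If it refuses, the others move the average state against it.

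Several ideas are borrowed. Promised continuation values come from [1], and transfers tangent to the boundary of a set of values from [14, 28]. That a game with no last period may escape backward induction is shown for repeated games in [5]. We patch local rules in the spirit of [2]. The incentive accounts in Section 5 adapt ideas of [17, 26], and the uniqueness proof uses the backward equation approach to games of [16].

Section 2 lists the notation. Section 3 defines the game and solves it in Markov strategies for a small horizon. Section 4 constructs the fines. Section 5 treats arbitrary horizons.

## 2. List of Notations

- $\mathcal T=[0,T]$ and $\mathcal N=\{1,\dots,N\}$, with $N\ge2$.
- $H,U,V$ are real separable Hilbert spaces. $\mathcal L$ and $\mathcal L_2$ denote bounded and Hilbert–Schmidt operators.
- $V_Q=Q^{1/2}V$, with its usual inner product, for a positive trace class operator $Q$.
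- $\mathcal M^2$ is the space of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^T|u|^2dt<\infty$.
- $x^{(N)}=\frac1N\sum_jx_j$ and $x^{(-i)}=\frac1{N-1}\sum_{j\ne i}x_j$, and likewise for other families indexed by $\mathcal N$.
- $|\mathbf x|_\infty=\max_{j\in\mathcal N}|x_j|$ and $\mathbf x^*(t)=\sup_{s\le t}|\mathbf x(s)|_\infty$.
- $\mathcal F^0$ is the augmented filtration of the common noise.
- $C$ is a constant that may change from line to line. It does not depend on $N$ unless we say so.

Evolution and Riccati equations are understood in the mild sense, and operator-valued solutions are strongly continuous. For a mild state process $x$, we apply Itô's formula to $\langle Px,x\rangle$ and $\langle\ell,x\rangle$ when $P$ and $\ell$ solve backward equations whose unbounded terms cancel those of $x$. This is justified by freezing the bounded terms, replacing the generator by its Yosida approximation and passing to the limit.

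## 3. Hilbert Space-Valued LQ Games in Closed-Loop Strategies

### 3.1. $N$-Player Game

The model is that of [25]. The state and cost of agent $i$ are
$$
dx_i=(Ax_i+Bu_i+F_1x^{(N)})dt+\Sigma_i(\mathbf x)dW_i+\Sigma_i^0(\mathbf x)dW_0,\qquad x_i(0)=\xi_i, \tag{3.1}
$$
$$
J_i=\mathbb E\int_0^T\Big(|M^{1/2}(x_i-\widehat F_1x^{(N)})|^2+|u_i|^2\Big)dt+\mathbb E\big|G^{1/2}(x_i(T)-\widehat F_2x^{(N)}(T))\big|^2, \tag{3.2}
$$
where
$$
\Sigma_i(\mathbf x)=Dx_i+F_2x^{(N)}+\sigma,\qquad \Sigma^0_i(\mathbf x)=D_0x_i+F_0x^{(N)}+\sigma_0 .
$$
Here $A$ generates a $C_0$-semigroup $S$ with $\|S(t)\|\le M_T$ on $\mathcal T$. We have $B\in\mathcal L(U;H)$ and $F_1,\widehat F_1,\widehat F_2,M,G\in\mathcal L(H)$, with $M,G$ positive. Further, $D,F_2\in\mathcal L(H;\mathcal L_2(V_Q;H))$, $D_0,F_0\in\mathcal L(H;\mathcal L_2(V_{Q_0};H))$ and $\sigma,\sigma_0\in\mathcal L(V;H)$.

The $Q$-Wiener processes $W_1,\dots,W_N$, the $Q_0$-Wiener process $W_0$ and the initial states are independent. The $\xi_i$ have a fixed square-integrable law with mean $\bar\xi$. We write $J_i^s$ for (3.2) with the integral restricted to $[s,T]$.

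A *play* consists of a stochastic basis with the usual conditions carrying these data, controls $u_i\in\mathcal M^2$, and the solution of (3.1). The factorization estimate for fourth moments [9] and Lenglart's inequality [23] give
$$
\mathbb E\sup_{s\le t\le s'}\Big|\int_s^tS(t-r)\Psi(r)dW(r)\Big|^2\le C\,\mathbb E\Big(\int_s^{s'}\|\Psi\|_{\mathcal L_2}^4dr\Big)^{1/2}\le C\sqrt{s'-s}\;\mathbb E\sup_{[s,s']}\|\Psi\|^2_{\mathcal L_2}. \tag{3.3}
$$
By contraction on short intervals, (3.1) has a unique continuous solution, and $\mathbb E\,\mathbf x^*(T)^2<\infty$.

**Definition 3.1** (Strategies and Equilibria). A *strategy* is a Borel nonanticipative map $\phi_i(t,\mathbf x,W_0)$ from $\mathcal T\times C(\mathcal T;H^N\times V)$ to $U$ such that $|\phi_i|\le C_\phi(1+\mathbf x^*(t))$. We call $C_\phi$ its growth constant. Agent $i$ *follows* $\phi_i$ if $u_i=\phi_i(\cdot,\mathbf x,W_0)$ almost everywhere.

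A *Nash equilibrium* is a profile $\phi$, together with a play in which everybody follows it, such that no play in which all $j\ne i$ follow $\phi_j$ has a smaller $J_i$, for any $i$.

A profile is a *perfect equilibrium* if the following hold on every basis, for all $s<T$, all $i$, and all controls of all agents on $[0,s)$.

- The state equation has a unique solution when all $j\ne i$ follow on $[s,T]$ and agent $i$ either follows or uses an arbitrary control in $\mathcal M^2$.
- Among these choices, following minimizes $J_i$.

We also require that the law of the play in which everybody always follows be independent of the basis. A perfect equilibrium is then a Nash equilibrium. This last requirement is automatic in our constructions, which concatenate solutions of locally Lipschitz equations.

### 3.2. Markov Equilibrium for a Small Time Horizon

Let $\mathbf H=\mathbb R\times H^N$, and append the coordinate $x_0=1$ to the state. Then (3.1) reads
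$$
d\mathbf x=\Big(\mathbf A\mathbf x+\mathbf F\mathbf x+\sum_jB_ju_j\Big)dt+\boldsymbol\Sigma(\mathbf x)d\mathbf W .
$$
Here $\mathbf A$ generates $\mathbf S=\operatorname{diag}(1,S,\dots,S)$, the operator $B_j$ places $Bu$ in slot $j$, and $\boldsymbol\Sigma$ is linear on $\mathbf H$. Let $\mathbf M_i,\mathbf G_i$ represent the two state costs in (3.2), and put $\langle\Delta(P)\mathbf x,\mathbf y\rangle=\operatorname{tr}(\boldsymbol\Sigma(\mathbf y)^*P\boldsymbol\Sigma(\mathbf x))$. The Riccati system of the game, for self-adjoint $P_i$, is
$$
\begin{aligned}
-\dot P_i&=(\mathbf A+\mathbf K)^*P_i+P_i(\mathbf A+\mathbf K)+P_iB_iB_i^*P_i+\Delta(P_i)+\mathbf M_i,\qquad P_i(T)=\mathbf G_i,\\
\mathbf K&=\mathbf F-\textstyle\sum_jB_jB_j^*P_j .
\end{aligned}\tag{3.4}
$$
Given a solution, define
$$
v_i=\langle P_i\mathbf x,\mathbf x\rangle,\qquad\alpha_i=-B_i^*P_i\mathbf x,\qquad\pi_{ij}=2B_j^*P_i\mathbf x,\qquad \mathcal C_i(a)=|a_i|^2+\sum_{j\ne i}\langle\pi_{ij},a_j\rangle .
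$$
In any play, put $a_j=u_j-\alpha_j$. Completion of squares gives, for $s$ in the interval of existence,
$$
J_i^s=\mathbb E\,v_i(s,\mathbf x(s))+\mathbb E\int_s^T\mathcal C_i(a)\,dt. \tag{3.5}
$$
Thus $\alpha$ is an equilibrium on that interval. We call it the *Markov equilibrium*.

To obtain estimates uniform in $N$, we use the norms
$$
|\mathbf x|_i=|x_0|+|x_i|+\frac1N\sum_{j\in\mathcal N}|x_j|,\qquad\|P\|_i=\sup_{|\mathbf x|_i,|\mathbf y|_i\le1}|\langle P\mathbf x,\mathbf y\rangle| .
$$

**Lemma 3.2.** There is $\tau_0\in(0,T]$, independent of $N$, such that (3.4) has a solution on $[T-\tau_0,T]$ with $\|P_i\|_i\le C$ and $|\mathbf K\mathbf x|_i\le C|\mathbf x|_i$. In particular, $|\alpha_i|+N|\pi_{ij}|\le C|\mathbf x|_i$ for $j\ne i$.

*Proof.* We have $|B_iu|_i\le C|u|$, and $|B_ju|_i\le C|u|/N$ for $j\ne i$. Also $\frac1N\sum_j|\mathbf x|_j\le2|\mathbf x|_i$. The $j$-th component of $\mathbf K\mathbf x$ has norm at most $C(1+\|P_j\|_j)|\mathbf x|_j$. Hence
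$$
|\mathbf K\mathbf x|_i\le C\big(1+\max_j\|P_j\|_j\big)|\mathbf x|_i .
$$
The Hilbert–Schmidt norms of $\Sigma_j(\mathbf x)$ and $\Sigma^0_j(\mathbf x)$ are at most $C|\mathbf x|_j$. By Minkowski's inequality, $\sum_n|\boldsymbol\Sigma(\mathbf x)\mathbf e_n|_i^2\le C|\mathbf x|_i^2$ for an orthonormal basis $(\mathbf e_n)$ of $V_Q^N\times V_{Q_0}$. Thus $\|\Delta(P)\|_i\le C\|P\|_i$.

The terms of (3.4) that do not contain $\mathbf A$ are therefore bounded and Lipschitz on balls of the norm $\max_i\|P_i\|_i$, uniformly in $N$. Since $\|\mathbf G_i\|_i\le C$ and $|\mathbf S(t)\mathbf x|_i\le M_T|\mathbf x|_i$, the contraction principle applies to the mild equation. ∎

## 4. Enforcing Fines over a Small Time Horizon

The following assumptions are in force throughout this section.

**A4.1** (Interaction). Either $G\widehat F_2B\neq0$, or $G=0$ and $M\widehat F_1B\ne0$.

**A4.2** (Range condition). For all $x,y\in H$, we have $B(U)\not\subset(Dx+F_2y+\sigma)(V_Q)$.

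Douglas's theorem [11] states that, for bounded operators $B,\Sigma$ with values in $H$, the following are equivalent: $\operatorname{Ran}B\subset\operatorname{Ran}\Sigma$; $|B^*z|\le C|\Sigma^*z|$ for all $z$; and $B=\Sigma\Gamma$ for a bounded $\Gamma$. In particular, A4.2 holds whenever $B$ is not Hilbert–Schmidt. We write $U_0=(\ker B)^\perp$, which is the closure of $B^*\mathcal D(A^*)$.

### 4.1. Punishments and Signals

The first lemma measures the harm that the other agents can do to agent $i$ by all adding $b$, or all adding $-b$, to their Markov controls.

**Lemma 4.1.** There are $\tau_1\in(0,\tau_0\wedge1]$, $b\in U_0$, $k\in\{0,1\}$ and $c_0>0$, independent of $N$, and continuous maps $\ell_i:[T-\tau_1,T]\to\mathbf H$ with the following properties. Put
$$
Y_i=\langle\ell_i(t),\mathbf x\rangle,\qquad \lambda_{ij}=B_j^*\ell_i,\qquad c(t)=c_0(T-t)^{k+2}.
$$
Then $|\langle\ell_i(t),\mathbf x\rangle|\le C(T-t)^{k+1}|\mathbf x|_i$ on $\mathbf H$. In every play,
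$$
dY_i=\Big(\sum_j\langle\lambda_{ij},a_j\rangle-\sum_{j\ne i}\langle\pi_{ij},b\rangle\Big)dt+\langle\ell_i,\boldsymbol\Sigma(\mathbf x)d\mathbf W\rangle. \tag{4.1}
$$
For $T-\tau_1\le t<T$,
$$
\sum_{j\ne i}\langle\lambda_{ij},b\rangle-\tfrac14|\lambda_{ii}|^2+\dot c>0. \tag{4.2}
$$

*Proof.* In the first case of A4.1, take $k=0$ and $b\in U_0$ with $\gamma=|G^{1/2}\widehat F_2Bb|^2>0$. In the second, take $k=1$ and $b\in U_0$ with $\gamma=|M^{1/2}\widehat F_1Bb|^2>0$. Let $\mathbf b_i=\sum_{j\ne i}B_jb$, let $\mathcal U$ be the evolution family of $\mathbf A+\mathbf K$, and set
$$
\ell_i(t)=2\int_t^T\mathcal U(s,t)^*P_i(s)\mathbf b_i\,ds .
$$
Then $-\dot\ell_i=(\mathbf A+\mathbf K)^*\ell_i+2P_i\mathbf b_i$, which gives (4.1).

By Lemma 3.2, $|\mathcal U(s,t)\mathbf x-\mathbf S(s-t)\mathbf x|_i\le C(s-t)|\mathbf x|_i$. In the norm $\|\cdot\|_i$, the mild form of (3.4) gives
$$
P_i(T-r)=\mathbf S(r)^*\mathbf G_i\mathbf S(r)+O(r)\quad(k=0),\qquad P_i(T-r)=\int_0^r\mathbf S(s)^*\mathbf M_i\mathbf S(s)ds+O(r^2)\quad(k=1).
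$$
This proves the bound on $\ell_i$. Since $|\mathbf S(r)\mathbf b_i-\mathbf b_i|_i\le|S(r)Bb-Bb|$, it also gives
$$
\sum_{j\neq i}\langle\lambda_{ij},b\rangle=\langle\ell_i,\mathbf b_i\rangle=\frac{2(T-t)^{k+1}}{k+1}\Big(\big(1-\tfrac1N\big)^2\gamma+o(1)\Big)
$$
as $t\to T$, uniformly in $N$. Finally, $|\lambda_{ii}|^2\le C(T-t)^{2k+2}$. Thus (4.2) holds for small $\tau_1$ and $c_0$. ∎

For an integer $\Lambda\ge1$, relations (4.1) and (4.2) remain true when $(b,\ell_i,c)$ is replaced by $(\Lambda b,\Lambda\ell_i,\Lambda^2c)$. **We use these scaled objects from now on, under the same names.** With $R=\Lambda+|\mathbf x|_\infty$ and $j\ne i$, they satisfy
$$
\begin{gathered}
|b|+|\lambda_{ii}|+N|\lambda_{ij}|+N|\pi_{ij}|\le CR,\qquad|\dot c|\le CR^2,\\
|Y_i||\lambda_{ii}|\le CRc,\qquad c+|Y_i|\le CR^2(T-t).
\end{gathered}\tag{4.3}
$$

Suppose that agent $j$ is asked to use the control $\phi_j$. For $\mathsf z=(z,z^0)\in\mathcal D(A^*)\times V$, define the *signal*
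$$
dI_j^{\mathsf z}=d\langle z,x_j\rangle-\big(\langle A^*z,x_j\rangle+\langle z,B\phi_j+F_1x^{(N)}\rangle\big)dt-d\langle z^0,W_0\rangle. \tag{4.4}
$$
It is computed from the observed path without stochastic integration. In a play it has drift $\langle B^*z,u_j-\phi_j\rangle$ and variance rate
$$
|\Sigma_j(\mathbf x)^*z|^2_{V_Q}+|\Sigma^0_j(\mathbf x)^*z-Q_0z^0|^2_{V_{Q_0}}. \tag{4.5}
$$
At any given $\mathbf x$, this rate can be made arbitrarily small subject to $|B^*z|=1$. For the first term, use A4.2, Douglas's theorem and the density of $\mathcal D(A^*)$. For the second, use the density of $Q_0V$ in $V_{Q_0}$.

### 4.2. Promises and Local Rules

The strategies will keep track of a *promise* $w_i$, the amount by which the future cost of agent $i$ is to exceed $v_i$. All promises must vanish at time $T$ along every path. We confine them to a shrinking region.

For $\delta\in\{\frac14,\frac15,\dots\}$, put $h(r)=(2r-1)_+^4$ and $\chi(r)=(1-r/\delta)_+^4$. For $\omega\in\mathbb R^N$, write $h_j=h(\omega_j)$ and define
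$$
\Phi(\omega)=\sum_j\Big(2\chi\big(\omega_j-\tfrac14h^{(N)}\big)+\chi(1-\omega_j)\Big),\qquad K=\{\Phi\le1\}.
$$
The function $\Phi$ is $C^3$. Let $n_j=\partial_j\Phi$ and $\nu_j=-2\chi'(\omega_j-\frac14h^{(N)})\ge0$. For signs $\theta\in\{-1,1\}^N$, set
$$
w_i=c\,\omega_i+h(\omega_i)\theta_iY_i,\qquad m_i=\frac{\partial w_i}{\partial\omega_i}=c+h'(\omega_i)\theta_iY_i. \tag{4.6}
$$

**Lemma 4.2.**

(i) The set $K$ is compact, and $[\delta,\frac12]^N\subset K\subset(0,1]^N$.

(ii) Let $\omega\in[0,1]^N$. If $\omega_j\le\frac12$, then $n_j=-\nu_j$. If $\omega_j\ge\frac12$, then $\nu_j=0$ and $n_j\ge2\nu^{(N)}h_j$.

(iii) Let $t<T$, $\omega\in K$ and $\theta_iY_i\ge-c/16$ for all $i$. Then $m_i\ge c/2$. The same vector $w$ is obtained from the signs $\theta_i'=\operatorname{sign}Y_i$ and a unique $\omega'\in K$, where $\operatorname{sign}0=1$.

*Proof.* Part (i) follows from $\chi\geq1$ on $(-\infty,0]$, with strict inequality on $(-\infty,0)$.

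For (ii), note that $n_j=-\nu_j+\frac14\nu^{(N)}h'(\omega_j)-\chi'(1-\omega_j)$. Now use $h^{(N)}\le1$, $\delta\le\frac14$, and $8h\le h'\le8$ on $[0,1]$.

In (iii), the bound on $m_i$ follows from $h'\le8$. If $\omega_i\le\frac12$, then $\omega_i'=\omega_i$. Otherwise $c/2<w_i\le c\,\omega_i+h_i|Y_i|$, so $\omega_i'\in(\frac12,\omega_i]$. Part (ii) gives $\Phi(\omega')\le\Phi(\omega)$. ∎

Fix $\Lambda,\delta,\theta$. Call $(t,\mathbf x,\omega)$ *admissible* if $T-\tau_1\le t<T$, $\omega\in K$ and $\theta_iY_i\ge0$ for all $i$. A *rule* at such a point consists of local coordinates $\zeta$ for $\omega$ and constant vectors $\mathsf z_j=(z_j,z_j^0)\in\mathcal D(A^*)\times V$, as follows.

- If $\Phi(\omega)<1$, then $\zeta=\omega$ and all $\mathsf z_j=0$.
- If $\Phi(\omega)=1$, we choose $l$ with $n_l\ne0$. We put $\zeta_l=\Phi(\omega)$ and $\zeta_j=\omega_j$ for $j\ne l$, and we require $\mathsf z_l=0$.

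Near the point, the rule prescribes the controls $\phi_j=\alpha_j+\hat a_j$ and updates $\omega$ by
$$
\hat a_j=-\tfrac12h_j\theta_j\lambda_{jj}+e_j,\qquad e_j=-\tfrac12m_jB^*z_j,\qquad d\zeta_j=\mu_j(t,\mathbf x,\omega)dt+dI_j, \tag{4.7}
$$
where $I_j=I_j^{\mathsf z_j}$.

To define $\mu$, suppose that everybody follows. By (4.1) and Itô's formula, the sum of $\mathcal C_i(\hat a)$ and the drift of $w_i$ is
$$
m_i\sum_j\frac{\partial\omega_i}{\partial\zeta_j}\mu_j+\mathcal H_i+\mathcal E_i, \tag{4.8}
$$
where
$$
\mathcal H_i=|e_i|^2-\tfrac14h_i^2|\lambda_{ii}|^2+\dot c\,\omega_i+\sum_{j\ne i}\Big(\langle\pi_{ij}+h_i\theta_i\lambda_{ij},\hat a_j\rangle-h_i\theta_i\langle\pi_{ij},b\rangle\Big), \tag{4.9}
$$
$$
\mathcal E_i=\frac12\sum_{j,j'}\frac{\partial^2w_i}{\partial\zeta_j\partial\zeta_{j'}}\frac{d[I_j,I_{j'}]}{dt}+\sum_j\frac{\partial^2w_i}{\partial\zeta_j\partial Y_i}\frac{d[I_j,Y_i]}{dt}.
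$$
The covariation rates here are explicit functions of $(t,\mathbf x)$. We define $\mu$ by requiring (4.8) to vanish for every $i$. Near the point, $\mu$ and $\hat a$ are then continuous, and Lipschitz in $(\mathbf x,\omega)$.

If agent $i$ alone deviates, by $d_i=u_i-\phi_i$, the drift of $w_i$ changes by
$$
h_i\theta_i\langle\lambda_{ii},d_i\rangle+m_i\langle B^*z_i,d_i\rangle=-2\langle\hat a_i,d_i\rangle .
$$
This also holds for $i=l$, because $z_l=0$. In terms of the actual controls $a=u-\alpha$, we obtain
$$
dw_i=\big(-\mathcal C_i(a)+|d_i|^2\big)dt+d(\text{local martingale}). \tag{4.10}
$$

It remains to keep $\omega$ in $K$. Under a boundary rule, $d\Phi(\omega)=\mu_l\,dt$ along every path, and (4.8) gives
$$
\mu_l=-\sum_i\kappa_i(\mathcal H_i+\mathcal E_i),\qquad\kappa_i=n_i/m_i. \tag{4.11}
$$

**Lemma 4.3** (Inward Drift). At every admissible point with $\Phi(\omega)=1$ there is a rule such that, at that point, $\mu_l<0$ and $|\hat a_j|\le CR$ for all $j$. The constant $C$ is independent of $N,\Lambda,\delta$ and the point.

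*Proof.* Let $\mathcal A=\{j:\omega_j>\frac12\}$.

*Case 1: $\mathcal A=\emptyset$.* Since $\Phi=1$, some $\nu_l$ is positive. Take all $\mathsf z_j=0$. Then $\hat a=0$, $\mathcal E_i=0$ and $\mu_l=\sum_i\nu_i\omega_i\,\dot c/c<0$.

*Case 2: $\nu^{(N)}=0$ and exactly one $n_l$ is nonzero.* Here the others punish agent $l$. Every term of $\Phi$ except $\chi(1-\omega_l)$ vanishes at $\omega$, together with its first and second derivatives. Hence $\omega_l=1$, and the first and second derivatives of $\omega_l$ in the variables $\zeta_j$, $j\neq l$, vanish. So $\mathcal E_l=0$ for every choice of signals.

By (4.11), $\mu_l=-\kappa_l\mathcal H_l$, with $\kappa_l>0$. If $\hat a_j=\theta_lb$ for all $j\ne l$, then $\mathcal H_l$ is the positive quantity in (4.2). Since $B^*\mathcal D(A^*)$ is dense in $U_0$, we can choose the $z_j$ so that each $\hat a_j$ is as close to $\theta_lb$ as we wish.

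*Case 3: all other points.* Here agents in $\mathcal A$ waste effort. If $\nu^{(N)}>0$, choose $l$ with $\nu_l>0$. Then $l\notin\mathcal A$ and $\kappa_j>0$ on $\mathcal A$. If $\nu^{(N)}=0$, at least two $\kappa_j$ are positive, and we let $\kappa_l$ be the smallest positive one. In both situations
$$
\kappa:=\sum_{j\in\mathcal A}\kappa_j>0,\qquad\sum_{j\in\mathcal A\setminus\{l\}}\kappa_j\ge\kappa/2 .
$$

First evaluate (4.9) at $e=0$. For $i\in\mathcal A$, we have $|\mathcal H_i|\le CR^2$ by (4.3). For $i\notin\mathcal A$, we have $h_i=0$, $\kappa_i=-\nu_i/c$ and $\kappa_i\dot c\,\omega_i\ge0$. Therefore
$$
\sum_{i\notin\mathcal A}\kappa_i\mathcal H_i\ge-\frac{CR}{c}\sum_{j\in\mathcal A}\nu^{(N)}h_j|\lambda_{jj}|\ge-CR\sum_{j\in\mathcal A}\kappa_j\frac{m_j|\lambda_{jj}|}{c}\ge-CR^2\kappa .
$$
The second inequality is Lemma 4.2(ii). The third uses $m_j\le c+8|Y_j|$ and (4.3).

For general $e$, it follows from (4.9) that
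$$
\sum_i\kappa_i\mathcal H_i\ge-C_1R^2\kappa+\sum_j\big(\kappa_j|e_j|^2+\langle y_j,e_j\rangle\big),
$$
where $C_1>0$ and the vectors $y_j$ do not depend on $e$. For $j\in\mathcal A\setminus\{l\}$, choose $\mathsf z_j$ so that $|e_j|^2=4C_1R^2$, and choose its sign so that $\langle y_j,e_j\rangle\ge0$. Put $\mathsf z_j=0$ for the other agents. Then $\sum_i\kappa_i\mathcal H_i\ge C_1R^2\kappa>0$.

This lower bound does not depend on the directions of the $\mathsf z_j$. We may therefore make the rates (4.5) arbitrarily small at the point. By the Cauchy–Schwarz inequality, all $\mathcal E_i$ then become arbitrarily small, so $\mu_l<0$. ∎

### 4.3. Implementation

**Theorem 4.4** (Implementation of Fines). Assume A4.1 and A4.2, and let $t_0\in[T-\tau_1,T)$. Let $f_1,\dots,f_N$ be Borel functionals of $(\mathbf x,W_0)$ on $[0,t_0]$ with
$$
0<f_i\le C_f(1+\mathbf x^*(t_0))^2 .
$$
There are strategies $\phi_i$ on $[t_0,T]$ and nonanticipative functionals $w_i$, with $w_i(t_0)=f_i$, that have the following property. Let $s\in[t_0,T)$, and let the controls before $s$ be arbitrary. If all $j\ne i$ follow on $[s,T]$, the state equation is uniquely solvable, whether or not agent $i$ follows, and
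$$
J_i^s=\mathbb E\big[v_i(s,\mathbf x(s))+w_i(s)\big]+\mathbb E\int_s^T|u_i-\phi_i|^2dt. \tag{4.12}
$$
The growth constant depends only on the model data, $t_0$ and $C_f$.

*Proof. Step 1: countably many rules.* Fix $\Lambda,\delta,\theta$. Give each admissible point a rule, using Lemma 4.3 on the boundary. Choose $r>0$ so that the following hold on the closed ball of radius $2r$ about the point:

- $t<T$, and $\theta_iY_i\ge-c/16$ for all $i$;
- the rule is defined, and its coefficients are bounded and Lipschitz in $(\mathbf x,\omega)$;
- $|\hat a_j|\le CR$ for all $j$;
- $\Phi<1$ for an interior rule, and $\mu_l<0$ for a boundary rule.

By separability, countably many of the open balls of radius $r$ cover the admissible set. Enumerate them.

*Step 2: the strategies.* Fix a continuous path $(\mathbf x,W_0)$. At time $t_0$, take the least $\Lambda$ with $c(t_0)\ge2\max_if_i$, and then the largest allowed $\delta$ with $\delta\le\min_if_i/c(t_0)$. Put $\omega_i=f_i/c(t_0)$ and $\theta_i=\operatorname{sign}Y_i$. This point is admissible, and $w(t_0)=f$.

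Select the first ball of radius $r$ that contains the current point. Apply its rule until $(t,\mathbf x,\omega)$ is at distance $2r$ from the center. Along the fixed path, (4.7) is an ordinary integral equation with Lipschitz drift and continuous forcing. By Step 1, $\omega$ stays in $K$. At the exit time, reset $(\theta,\omega)$ by Lemma 4.2(iii), which leaves $w$ unchanged, and repeat.

*Step 3: restarts do not accumulate before $T$.* Let $T'<T$. For each $\theta$, the admissible points lying above the graph $\{(t,\mathbf x(t)):t_0\le t\le T'\}$ form a compact set. Since we always select the first available ball, only finitely many rules are used before $T'$.

Under each of these rules, $(t,\mathbf x,\omega)$ has a modulus of continuity that does not depend on the starting point. It must travel a distance at least $r$ before a restart. The times between restarts are therefore bounded below.

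Thus $\phi$ and $w$ are defined on $[t_0,T)$ for every path. They are Borel and nonanticipative, since the construction uses countably many choices, Lipschitz equations and hitting times of closed sets. We have $|\phi_j|\le CR$ and $\Lambda\le C'(1+\mathbf x^*(t_0))$, where $C'$ depends on $t_0$ and $C_f$. This is the growth bound. By (4.3),
$$
|w_i(t)|\le c+|Y_i|\le CR^2(T-t). \tag{4.13}
$$

*Step 4: the state equation.* Between restarts, $(\mathbf x,\zeta)$ solves a stochastic evolution equation with locally Lipschitz coefficients. This determines it uniquely up to the limit $\tau_\infty\le T$ of the restart times.

By linear growth and (3.3), the controls up to $\tau_\infty$ belong to $\mathcal M^2$. Extend them by zero. The resulting solution of (3.1) is a continuous extension of the state to $\mathcal T$. Step 3, applied to this path, gives $\tau_\infty=T$.

*Step 5: the cost.* The process $w_i$ is continuous at restarts. By (4.10),
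$$
w_i(t)+\int_s^t\big(\mathcal C_i(a)-|d_i|^2\big)dr
$$
is a local martingale on $[s,T)$. By (4.13), it is dominated by an integrable random variable, and $w_i(t)\to0$ as $t\to T$. Hence
$$
\mathbb E\int_s^T\mathcal C_i(a)dt=\mathbb E\,w_i(s)+\mathbb E\int_s^T|d_i|^2dt .
$$
Together with (3.5), this is (4.12). ∎

**Remark 1.** Suppose that (3.4) is solvable on $\mathcal T$. Use $\alpha$ before $t_0$ and take constant fines. Then every cost vector strictly above the Markov one is attained exactly by a perfect equilibrium.

## 5. Existence and Uniqueness for an Arbitrary Finite Time Horizon

### 5.1. Existence Results

We first show how a bounded fine provides incentives on $[0,t_0]$. Let $\beta_i$ be a strategy. Let $\mathsf z_i=(z_i,z_i^0)$ be a bounded Borel nonanticipative functional that is constant on the intervals of a finite time grid, with $z_i$ in a finite-dimensional subspace of $\mathcal D(A^*)$. Concatenating the increments (4.4) defines a signal $I_i$ with $I_i(0)=0$. Let $[I_i]$ be the time integral of (4.5).

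For $L>0$ and $\bar\Xi>1$, set
$$
\Xi_i=\exp\Big(-\frac2LI_i-\frac2{L^2}[I_i]\Big),\qquad e_i=\Xi_iB^*z_i,\qquad\phi_i=\beta_i+e_i,
$$
until $\Xi_i$ reaches $\bar\Xi$. Afterwards freeze $\Xi_i$ and put $e_i=0$. Along each path, these relations are a locally Lipschitz integral equation for $I_i$, so $\phi_i$ is a strategy. Fix $\bar e\ge\bar\Xi\sup|B^*z_i|$, and define the positive bounded functional
$$
f_i^{\rm acc}=L\,\Xi_i(t_0)+\int_0^{t_0}(\bar e^2-|e_i|^2)dt .
$$

**Lemma 5.1** (Incentive Accounts). In every play and for every $s\le t_0$,
$$
\mathbb E\Big[f_i^{\rm acc}+\int_s^{t_0}|u_i-\beta_i|^2dt\Big]=\mathbb E\Big[L\,\Xi_i(s)-\int_0^s|e_i|^2dt\Big]+t_0\bar e^2+\mathbb E\int_s^{t_0}|u_i-\phi_i|^2dt .
$$

*Proof.* With $d_i=u_i-\phi_i$, the bounded process $L\,\Xi_i$ has drift $-2\langle e_i,d_i\rangle$. Expand $|u_i-\beta_i|^2=|e_i+d_i|^2$. ∎

A *target* is a Borel $U$-valued map $\psi(t,x,y,W_0)$ that is nonanticipative in $W_0$, uniformly Lipschitz in $(x,y)\in H^2$, and satisfies $\psi(\cdot,0,0,W_0)\in\mathcal M^2$. Let $\mathbf x^\psi$ solve (3.1) with $u_i=\psi(t,x_i,x^{(N)},W_0)$. The target need not have any relation to the costs.

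**Theorem 5.2** (Folk Theorem). Assume A4.1 and A4.2, and let $T<\infty$ be arbitrary. For every target $\psi$ and every $\varepsilon>0$ there is a constant $C_{\psi,\varepsilon}$ with the following property. For every $N\ge2$, the game has a perfect equilibrium whose growth constant and costs are at most $C_{\psi,\varepsilon}$, and whose states satisfy
$$
\max_{i\in\mathcal N}\,\sup_{t\in\mathcal T}\,\mathbb E|x_i(t)-x_i^\psi(t)|^2\le\varepsilon .
$$

*Proof. Step 1: a family of equilibria.* Let $t_0\in(T-\tau_1,T)$, let $k_1,k_2\ge1$, and put $\varrho(t)=k_1k_2e^{k_2(t_0-t)}$. The standard control Riccati equation
$$
-\dot\Theta=A^*\Theta+\Theta A-\Theta BB^*\Theta+\varrho I,\qquad\Theta(t_0)=k_1I,
$$
has a positive solution on $[0,t_0]$ [4]. Dropping the quadratic term gives $\|\Theta(t)\|\le M_T^2\varrho(t)/k_2$.

Put $\beta_j=-B^*\Theta x_j$. In any play, the drift of $\langle\Theta x_j,x_j\rangle$ is
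$$
|u_j-\beta_j|^2-|u_j|^2-\varrho|x_j|^2+r_j ,
$$
where
$$
r_j=2\langle\Theta x_j,F_1x^{(N)}\rangle+\operatorname{tr}(\Sigma_j^*\Theta\Sigma_j)+\operatorname{tr}(\Sigma_j^{0*}\Theta\Sigma^0_j),\qquad|r_j|\le\frac{C\varrho}{k_2}\big(1+|x_j|^2+|x^{(N)}|^2\big).
$$
Take any incentive accounts with common $L,\bar\Xi,\bar e$, and let $\phi_j=\beta_j+e_j$ on $[0,t_0)$. Define
$$
q_i=1+|x_i|^2+\frac1{N-1}\sum_{j\ne i}|x_j|^2,\qquad\mathcal V_i=\frac{\varrho}{k_2}+\langle\Theta x_i,x_i\rangle+\frac1{N-1}\sum_{j\ne i}\langle\Theta x_j,x_j\rangle,
$$
$$
\varphi_i=\varrho q_i-\langle\mathbf M_i\mathbf x,\mathbf x\rangle-r_i+\frac1{N-1}\sum_{j\ne i}\big(|\phi_j|^2+\bar e^2-|e_j|^2-r_j\big),
$$
$$
f_i=\int_0^{t_0}\varphi_i\,dt+\mathcal V_i(t_0)-v_i(t_0,\mathbf x(t_0))+f_i^{\rm acc}.
$$
We have $|x^{(N)}|^2\le q_i$, $|\mathbf x|_i^2\le Cq_i$ and $\mathcal V_i(t_0)=k_1q_i$. Fix $k_1,k_2$, depending only on the model data, so large that $\varphi_i\ge0$ and $\mathcal V_i(t_0)\ge v_i(t_0,\mathbf x(t_0))$. The $f_i$ then satisfy the hypothesis of Theorem 4.4, with $C_f$ independent of $N$. Extend $\phi$ to $[t_0,T]$ by that theorem.

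Before $t_0$, the closed-loop equations are locally Lipschitz between the grid times and the at most $N$ freezing times. The controls have linear growth, so these equations are uniquely solvable. If all $j\neq i$ follow, then
$$
(\text{drift of }\mathcal V_i)+\langle\mathbf M_i\mathbf x,\mathbf x\rangle+|u_i|^2+\varphi_i=|u_i-\beta_i|^2+\bar e^2 .
$$
Integrate this identity from $s<t_0$ to $t_0$, and use Lemma 5.1 and (4.12) at time $t_0$. It follows that $J_i-\mathbb E\int_s^T|u_i-\phi_i|^2dt$ is determined by the history up to $s$. For $s\ge t_0$, the same statement is (4.12). Thus $\phi$ is a perfect equilibrium, and its cost is
$$
J_i=\mathbb E\,\mathcal V_i(0)+L+2t_0\bar e^2\le C+L+2T\bar e^2. \tag{5.1}
$$
This bound does not depend on $t_0$.

*Step 2: choice of the accounts.* Projecting $\psi$ onto $U_0$ does not change $\mathbf x^\psi$, so assume that it takes values there. Let $E_n\subset\mathcal D(A^*)$ be increasing finite-dimensional spaces whose union is dense in $H$.

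For $y\in L^2(\mathcal T;U_0)$, define a step function $\mathsf A_ny$ on the grid of mesh $T/n$. It vanishes on the first interval. On each later interval, it is the average of $y$ over the preceding interval, projected onto the ball of radius $n$ in $B^*E_n$. The map $\mathsf A_n$ is nonanticipative and $1$-Lipschitz in every $L^2(0,t)$, and $\mathsf A_ny\to y$ in $L^2$.

Let $y_i=\mathbf 1_{[0,t_0)}\big(\psi(t,x_i,x^{(N)},W_0)-\beta_i\big)$. Using a fixed linear right inverse of $B^*:E_n\to B^*E_n$, define $z_i$ by $B^*z_i=\mathsf A_ny_i$. Undefined averages, which occur only on a null set of paths, are replaced by zero. Take $z_i^0=0$, $\bar\Xi=2$ and $\bar e=2n$.

Let $y_i^\psi$ be $y_i$ evaluated along $\mathbf x^\psi$. Before $t_0$, we have $u_i=\beta_i+\mathsf A_ny_i+(e_i-B^*z_i)$. After $t_0$, a control $u$ contributes at most $C(T-t_0)\|u\|^2$ to the mean square of the mild drift integral. Gronwall's inequality therefore gives
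$$
\max_i\sup_t\mathbb E|x_i-x_i^\psi|^2\le C\max_i\Big(\|\mathsf A_ny_i^\psi-y_i^\psi\|^2+\mathbb E\int_0^{t_0}|e_i-B^*z_i|^2dt+(T-t_0)(1+J_i)\Big). \tag{5.2}
$$
Here $C$ depends on $\psi$, but not on $n,L,t_0,N$.

*Step 3: choice of $n$, $L$ and $t_0$, in this order.* Let $x_i^\infty$ solve the target equation with $x^{(N)}$ replaced by $\bar x^\psi(t)=\mathbb E[x_1^\infty(t)\mid\mathcal F^0_t]$. This equation is solved by contraction, and the $x_i^\infty$ are conditionally i.i.d. given $W_0$. Their average is thus within $C/N$ of $\bar x^\psi$ in mean square, and Gronwall's inequality yields
$$
\sup_t\mathbb E\big(|x_i^\psi-x_i^\infty|^2+|x^{\psi,(N)}-\bar x^\psi|^2\big)\le C/N. \tag{5.3}
$$
Moreover, $\Theta(t)$ is a strongly continuous function of $t_0-t$. So the processes $y_1^\psi$, for all $N$ and $t_0$, form a relatively compact subset of $\mathcal M^2$. The maps $\mathsf A_n$ converge uniformly on it. By exchangeability, we can fix $n$ so that the first term in (5.2) is small for all $i$, $N$ and $t_0$.

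With $n$ fixed, $\mathbb E[I_i](t_0)$ is bounded uniformly in $L,t_0,N$. Hence $\sup_t|\Xi_i-1|\to0$ in probability as $L\to\infty$, uniformly in $i,t_0,N$. Since $|e_i-B^*z_i|\le n$, we can fix $L$ so that the second term is small.

Finally, (5.1) makes the third term small when $t_0$ is close to $T$. None of the three choices depends on $N$. ∎

**Corollary 5.3** (Every Mean Flow Is a Limit). Assume A4.1 and A4.2. Let $\bar u\in\mathcal M^2$ be $\mathcal F^0$-adapted, and let
$$
dy=\big((A+F_1)y+B\bar u\big)dt+\big((D_0+F_0)y+\sigma_0\big)dW_0,\qquad y(0)=\bar\xi .
$$
There is a sequence of perfect equilibria with $\sup_t\mathbb E|x^{(N)}(t)-y(t)|^2\to0$.

*Proof.* Take $\psi=\bar u$, so that $\bar x^\psi=y$. Apply Theorem 5.2 with $\varepsilon=1/N$, and then (5.3). ∎

### 5.2. Uniqueness Results

We now specialize to additive noise.

**A5.1.** $D=F_2=D_0=F_0=0$.

Under A5.1, assumption A4.2 is the negation of the Cameron–Martin inclusion
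$$
B(U)\subset\sigma(V_Q). \tag{5.4}
$$
Let $\Pi$ solve $-\dot\Pi=A^*\Pi+\Pi A-\Pi BB^*\Pi+M$ with $\Pi(T)=G$. The next assumption concerns the decoupling equation of [25].

**A5.2.** The following equation has a solution on $\mathcal T$:
$$
-\dot\eta=(A^*-\Pi BB^*)\eta+\eta(A+F_1-BB^*\Pi)-\eta BB^*\eta+\Pi F_1-M\widehat F_1,\qquad\eta(T)=-G\widehat F_2 .
$$

The associated mean field equilibrium has control $-B^*(\Pi x+\eta\bar x)$, where
$$
d\bar x=\big(A+F_1-BB^*(\Pi+\eta)\big)\bar x\,dt+\sigma_0dW_0,\qquad\bar x(0)=\bar\xi .
$$
We denote its cost by $J^*$. The next lemma adapts the rescaling argument of [19].

**Lemma 5.4.** Under A5.1 and A5.2, there is $N_0$ such that (3.4) is solvable on $\mathcal T$ for $N\ge N_0$. The Markov equilibria satisfy $\sup_t\mathbb E|x^{(N)}-\bar x|^2\le C/N$ and $J_i\to J^*$.

*Proof.* Let $\iota=1/(N-1)$ and $X_i=(x_i,x^{(-i)})$. For $X=(x,y)\in H^2$, put
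$$
\mathsf EX=\frac{\iota x+y}{1+\iota},\qquad\mathsf RX=(y,\iota x+(1-\iota)y),\qquad\mathsf B_1u=(Bu,0),\qquad\mathsf B_2u=(0,Bu).
$$
Then $x^{(N)}=\mathsf EX_i$ and $X^{(-i)}=\mathsf RX_i$. Let $\mathsf M,\mathsf G$ represent the state costs in the variable $X_i$, and let $\mathsf Q$ be the covariance of the noise driving $X_i$. The ansatz
$$
v_i=\langle\mathsf PX_i,X_i\rangle+\int_t^T\operatorname{tr}(\mathsf P\mathsf Q)ds
$$
reduces (3.4) to
$$
\begin{aligned}
-\dot{\mathsf P}&=(\mathsf A+\mathsf K)^*\mathsf P+\mathsf P(\mathsf A+\mathsf K)+\mathsf P\mathsf B_1\mathsf B_1^*\mathsf P+\mathsf M,\qquad\mathsf P(T)=\mathsf G,\\
\mathsf KX&=\big(F_1\mathsf EX-B\mathsf B_1^*\mathsf PX,\ F_1\mathsf EX-B\mathsf B_1^*\mathsf P\mathsf RX\big),
\end{aligned}\tag{5.5}
$$
where $\mathsf A=\operatorname{diag}(A,A)$.

At $\iota=0$, the first row of the solution $\mathsf P_0$ is $(\Pi,\eta)$, and its lower right block solves a linear equation. Thus $\mathsf P_0$ does not blow up on $\mathcal T$. The coefficients of (5.5) are Lipschitz in $\iota$ in operator norm. By Gronwall's inequality and continuation, a solution exists for small $\iota$, and $\|\mathsf P-\mathsf P_0\|\le C\iota$. This gives $J_i=\mathbb E\,v_i(0)\to J^*$.

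Averaging the state equations gives
$$
dx^{(N)}=\big((A+F_1)x^{(N)}-B\mathsf B_1^*\mathsf P(x^{(N)},x^{(N)})\big)dt+\sigma\,dW^{(N)}+\sigma_0dW_0 .
$$
Another application of Gronwall's inequality gives the bound on $x^{(N)}-\bar x$. ∎

**Theorem 5.5** (Uniqueness). Assume A5.1 and (5.4), and suppose that (3.4) is solvable on $\mathcal T$. In every Nash equilibrium, $u_i=\alpha_i$ almost everywhere for all $i$.

*Proof.* In this proof, constants may depend on $N$ and on the growth constant of the equilibrium. Write $B=\sigma\Gamma$ with $\Gamma\in\mathcal L(U;V_Q)$.

Fix $n$ and let $\Omega_n=\{|\mathbf x(0)|_\infty\le n\}$. By Gronwall's inequality, $\mathbf x^*(T)$ is bounded by a multiple of $1+|\mathbf x(0)|_\infty$ plus the supremum of a Gaussian stochastic convolution. Fernique's theorem gives $\gamma>0$, independent of $n$, with
$$
\mathbb E\big[\mathbf 1_{\Omega_n}e^{\gamma\mathbf x^*(T)^2}\big]<\infty. \tag{5.6}
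$$
Let $a=u-\alpha$ and $w_i(t)=\mathbb E[\mathbf 1_{\Omega_n}\int_t^T\mathcal C_i(a)ds\mid\mathcal F_t]$. The Kunita–Watanabe decomposition gives
$$
dw_i=-\mathbf 1_{\Omega_n}\mathcal C_i(a)dt+\langle Z_i,dW_i\rangle_{V_Q}+d\mathfrak m_i,
$$
where the martingale $\mathfrak m_i$ is strongly orthogonal to $W_i$.

Let $d$ be a bounded progressive $U$-valued process that vanishes off $\Omega_n$. By Girsanov's theorem, there is an equivalent measure $\widetilde{\mathbb P}$ under which $W_i-\int_0^\cdot\Gamma d(s)\,ds$ replaces $W_i$ as a Wiener process. The other noises and the initial states keep their joint law. Under $\widetilde{\mathbb P}$, the same state process is a play in which agent $i$ uses $u_i+d$ and the others follow. By (3.5), the cost of agent $i$ changes by
$$
\widetilde{\mathbb E}\int_0^T\big(|d|^2+\langle y,d\rangle\big)dt,\qquad y=\mathbf 1_{\Omega_n}(2a_i+\Gamma^*Z_i).
$$
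All integrations are justified by (5.6). The choice $d=-y/(2+|y|)$ makes this change negative unless $y=0$. Hence $a_i=-\frac12\Gamma^*Z_i$ on $\Omega_n$.

By linear growth, the vector $\mathcal C=(\mathcal C_i(a))_i$ now satisfies $|\mathcal C|\le C_2(1+\mathbf x^*)|Z|$ on $\Omega_n$. Suppose that $a=0$ on $[s_1,T]\times\Omega_n$, so that $w(s_1)=0$. For $s_0<s_1$, put $k(t)=2C_2^2\int_{s_0}^t(1+\mathbf x^*)^2ds$. If $s_1-s_0$ is below a fixed positive number, (5.6) allows us to take expectations in Itô's formula for $e^k|w|^2$. This gives
$$
0\ge\mathbb E\int_{s_0}^{s_1}e^k\big(\dot k|w|^2-2|w||\mathcal C|+|Z|^2\big)dt\ge\tfrac12\mathbb E\int_{s_0}^{s_1}e^k|Z|^2dt .
$$
Thus $a=0$ on $[s_0,T]\times\Omega_n$. Start from $s_1=T$, repeat finitely many times, and let $n\to\infty$. ∎

**Corollary 5.6** (Dichotomy). Assume A4.1, A5.1 and A5.2. The following are equivalent.

(a) The inclusion (5.4) holds.

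(b) For some, or equivalently every, $N\ge N_0$, the state process has the same law in all Nash equilibria.

(c) Every sequence of Nash equilibria satisfies $\sup_t\mathbb E|x^{(N)}-\bar x|^2\to0$.

*Proof.* If (a) holds, apply Theorem 5.5 and Lemma 5.4. If (a) fails, then A4.2 holds. The constant targets $0$ and $b$, with $Bb\ne0$, produce different expected states. So Theorem 5.2 contradicts (b) for every $N$, and Corollary 5.3 contradicts (c). ∎

### 5.3. Collusion

Fines are paid by wasting effort, so one might expect the new equilibria to be worse for everybody. Some of them are in fact better.

For a control $u\in\mathcal M^2$ adapted to $(\xi_1,W_1,W_0)$, define its *social cost* by replacing $x^{(N)}(t)$ with $\mathbb E[x_1(t)\mid\mathcal F^0_t]$ in (3.1) and (3.2).

**Theorem 5.7** (Profitable Collusion). Assume A4.1, A5.1 and A5.2, and suppose that (5.4) fails. If the mean field equilibrium does not minimize the social cost, there is $\gamma>0$ such that, for all large $N$, the game has a perfect equilibrium with
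$$
\max_iJ_i\le J^*-\gamma .
$$
Its growth constant does not depend on $N$.

*Proof. Step 1: a direction of improvement.* Let $X=(x_1,\mathbb E[x_1\mid\mathcal F^0_t])$ and $a=u+\mathsf B_1^*\mathsf P_0X$. By (5.5) at $\iota=0$, the social cost is
$$
J^*+\mathbb E\int_0^T\Big(|a|^2+\big\langle2\mathsf B_2^*\mathsf P_0X,\mathbb E[a\mid\mathcal F_t^0]\big\rangle\Big)dt .
$$
This is convex in $a$, because $a\mapsto u$ is affine. Its gradient at $a=0$ is $\bar\pi=2\mathsf B_2^*\mathsf P_0(\bar x,\bar x)$, so $\bar\pi\ne0$. Choose $t_0\in(T-\tau_1,T)$ and $n$ such that
$$
g=-\bar\pi\,\mathbf 1_{\{t<t_0,\ |\bar\pi|\le n\}}\ne0 .
$$
The process $g$ is bounded, $\mathcal F^0$-adapted and $U_0$-valued.

*Step 2: the equilibrium.* Let $\vartheta,\varsigma\in(0,1)$ be small. In this proof, $\mathsf P$ solves (5.5) with $\mathsf M$ replaced by $\mathsf M+\vartheta\varsigma\mathbf 1_{[0,t_0)}I$. As in Lemma 5.4, it exists for large $N$, and $\|\mathsf P-\mathsf P_0\|\le C(\iota+\vartheta\varsigma)$. It is unchanged on $[t_0,T]$.

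Use this $\mathsf P$ to define $v_i$, $\alpha_i$, $\pi_i=2\mathsf B_2^*\mathsf PX_i$, and the evolution family $\mathsf U$ of $\mathsf A+\mathsf K$. Put
$$
p(t)=2\,\mathbb E\Big[\int_t^T\mathsf U(r,t)^*\mathsf P(r)\mathsf B_2g(r)dr\,\Big|\,\mathcal F_t^0\Big].
$$
Let $p_0$ be the same process built from $\mathsf P_0$. We take bounded versions of these processes that are nonanticipative functionals of $W_0$.

Choose a bounded $\mathcal F^0$-adapted step process $z$, with values in a finite-dimensional subspace of $\mathcal D(A^*)$, such that
$$
\|B^*z-g-\tfrac12\mathsf B_1^*p_0\|\le\vartheta .
$$
Use incentive accounts with
$$
\beta_i=\alpha_i-\tfrac\varsigma2\mathsf B_1^*p,\qquad\mathsf z_i=\varsigma(z,\sigma_0^*z),\qquad L=\vartheta\varsigma,\qquad\bar e=\varsigma\,\bar\Xi\sup|B^*z|,
$$
where $\sigma_0^*\in\mathcal L(H;V)$. When agent $i$ follows, $dI_i=\varsigma\langle z,\sigma dW_i\rangle$. Hence $\hat a_i=\phi_i-\alpha_i$ is unaffected by the other agents.

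In equilibrium, the unstopped accounts do not depend on $\varsigma$ or $N$. Given $W_0$, they are i.i.d. with mean one. By dominated convergence, we can choose $\bar\Xi$, independently of $\varsigma$ and $N$, so that on $[0,t_0]$
$$
\|\mathbb E[e_i\mid W_0]-\varsigma B^*z\|\le\vartheta\varsigma .
$$

Take $C_3$ with $|\pi_i|^2\le4C_3|X_i|^2$, and define
$$
f_i=\int_0^{t_0}\Big(\vartheta\varsigma|X_i|^2+\langle\pi_i,\varsigma g-\hat a^{(-i)}\rangle+\frac{C_3}{\vartheta\varsigma}|\varsigma g-\hat a^{(-i)}|^2\Big)dt+f_i^{\rm acc}.
$$
The integrand is nonnegative, so Theorem 4.4 extends $\phi$ to $\mathcal T$. If all $j\ne i$ follow, completion of squares and (4.12) give, with $a_i=u_i-\alpha_i$,
$$
\begin{aligned}
J_i={}&\mathbb E\,v_i(0)+\mathbb E\int_0^{t_0}\Big(|a_i|^2+\varsigma\langle\pi_i,g\rangle+\frac{C_3}{\vartheta\varsigma}|\varsigma g-\hat a^{(-i)}|^2\Big)dt\\
&+\mathbb Ef_i^{\rm acc}+\mathbb E\int_{t_0}^T|u_i-\phi_i|^2dt .
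\end{aligned}\tag{5.7}
$$
By variation of constants, $\mathbb E\int_0^{t_0}\langle\pi_i,g\rangle dt$ equals $\mathbb E\int_0^{t_0}\langle\mathsf B_1^*p,a_i\rangle dt$ plus terms that agent $i$ cannot influence. Up to such terms, the first integral in (5.7) is $\mathbb E\int_0^{t_0}|u_i-\beta_i|^2dt$. Lemma 5.1 shows that following is optimal. The same computation applies from any time and after any history, so $\phi$ is perfect.

*Step 3: the cost.* Below, $C$ is independent of $\vartheta$ and $\varsigma$, and $C_\vartheta$ is independent of $\varsigma$. The conditional law of large numbers gives, on $[0,t_0]$,
$$
\limsup_{N\to\infty}\|\varsigma g-\hat a^{(-i)}\|\le C\vartheta\varsigma .
$$
We also have $\mathbb E\,v_i(0)\le J^*+C\vartheta\varsigma+o(1)$, $|\hat a_i|\le C_\vartheta\varsigma$ and $\mathbb Ef_i^{\rm acc}\le\vartheta\varsigma+C_\vartheta\varsigma^2$.

On $[0,t_0]$, the process $X_i$ is within $C_\vartheta\varsigma+o(1)$ in $\mathcal M^2$ of its counterpart in the mean field equilibrium. Since $g$ is $\mathcal F^0$-adapted,
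$$
\mathbb E\int_0^{t_0}\langle\pi_i,g\rangle dt\le-\|g\|^2+C_\vartheta\varsigma+o(1).
$$
These estimates are uniform in $i$. Inserting them in (5.7) yields
$$
\limsup_{N\to\infty}\max_iJ_i\le J^*-\varsigma\big(\|g\|^2-C\vartheta\big)+C_\vartheta\varsigma^2 .
$$
Choose first $\vartheta$ and then $\varsigma$ small. ∎

### 5.4. Discussion of Assumptions

Some form of A4.1 is needed. Without coupling, each agent solves its own strictly convex control problem, and the equilibrium play is unique.

Assumption A5.2 holds for small $T$. It holds for all $T$ if $F_1=0$ and the operators $M-M\widehat F_1$ and $G-G\widehat F_2$ are positive, because $\Pi+\eta$ then solves a control Riccati equation. For additive noise, this covers the positivity conditions of [25].

Theorem 5.2 does not use A5.2, and it applies even when the MFG has no equilibrium. For example, take additive noise, $\dim H=\infty$, $A=F_1=M=0$, $B=G=I$, $\widehat F_2=2I$, $T=1$ and $\bar\xi\ne0$. Optimality and consistency would give $\mathbb Eu(t)=\mathbb E\bar x(1)$. This implies $\mathbb E\bar x(1)=\bar\xi+\mathbb E\bar x(1)$, which is impossible.

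Injectivity of the covariance cannot replace (5.4). Let $H=U=V=L^2(0,1)$, let $A$ be the Dirichlet Laplacian, and take additive noise with
$$
B=\sigma=\sigma_0=G=I,\qquad F_1=M=0,\qquad\widehat F_2=-I,\qquad Q=Q_0=(-A)^{-1}.
$$
This game satisfies the positivity conditions of [25], and both noises act on every Fourier mode. For large $N$, each truncation to finitely many modes has a unique equilibrium play, by Theorem 5.5. In the full game, $B$ is not Hilbert–Schmidt. Moreover, $\bar\pi$ is continuous with $\bar\pi(T)=4\bar x(T)\ne0$, so the mean field equilibrium is not socially optimal. Theorems 5.2 and 5.7 therefore apply for every $T>0$.

## 6. Concluding Remarks

When the agents interact as in A4.1 and $B$ is not Hilbert–Schmidt, no noise of the type (3.1) makes the mean field equilibrium the only limit of exact closed-loop equilibria. This is consistent with the $\epsilon$-Nash theorems of [24, 25]. It shows that selecting their equilibrium requires a further restriction, for instance on information or memory.

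Our strategies use the past of all individual states and need not be symmetric. We do not know whether a folk theorem holds in Markov strategies, or when agents observe only their own state and the average. Necessity of the range condition has been proved only for additive noise.
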